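# Variable selection for spatial models when the locations are masked

Claude

*Autonomous unpublished manuscript*

**Abstract**

Household surveys often release the census tract of each record and withhold its location. This work studies variable selection from such data. We consider a very sparse Gaussian regression with $n$ records, $p$ independent covariates, tracts of size of order $m\to\infty$, and short-range spatial errors, such as CAR or SAR errors on a planar lattice. Among the covariates, $q\sim\alpha\log m$ share a short-range spatial covariance. Away from critical values of $\alpha$, no procedure is sign consistent below the signal level $\sqrt{2\log p/(n\mathcal I)}$, where $\mathcal I$ is given by a variational formula over a partition of the sites. A polynomial-time procedure attains this level if the release includes a suitable tag with a bounded number of values, and in several cases without any tag. For CAR and SAR models on the square lattice no tag is needed and there is a single explicit transition. Below it, ignoring the spatial dependence is optimal. Above it, the covariates disclose the neighbours and selection is as efficient as with known locations.

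*Keywords:* LASSO, Variable Selection, Spatial Statistics, Geomasking

## 1. Introduction

Surveys now record many covariates for each household, and a regression on them is useful only if the relevant ones can be identified. The LASSO [1] is the usual tool. For independent errors its theory is well developed: [2] characterize sign consistency, [3] finds its sharp threshold for Gaussian designs, and [4] construct selectors that are optimal among all procedures.

Neighbouring households have correlated errors, and exploiting this correlation allows weaker effects to be detected. Selection on lattices is studied in [5] and [6], while [7] and Gonella, Bourel and Bel [8] prove sign consistency after whitening by an estimated covariance matrix. The spatial results suppose that the site of each record is known. In the application of [8] it is not: confidentiality leaves only the census tract, and the neighbourhood graph is built from locations drawn at random within tracts. This raises the question of how much of the benefit of whitening survives masking, for any method.

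Location errors have been considered by several authors: [9] study their effect on variance estimators, [10] reduce the resulting bias in autoregressive models, and [11] treat a regression in which both covariates and sites are unlinked from the responses. These works do not determine a selection threshold. Hidden permutations have also been studied for their own sake. In [12] two Gaussian databases are matched when the information per record exceeds a logarithmic threshold. In [13] a permuted covariance matrix is estimated at the worst-case optimal rate, up to constants. For graphs planted in independent edge noise, [14] give recovery thresholds, and [15] obtain the whole error curve from a graph decomposition, under a density assumption that excludes lattices. The decomposition needed here is the principal sequence of partitions of [16], applied to entropy in [17].

For Gaussian models with short-range dependence and large tracts, we find the limiting error with which the covariance of the released records can be estimated, and from it a sharp constant for variable selection. The lower bound holds for every procedure, including random imputation of locations. It is attained without further information on the square lattice and for a class of models on irregular lattices, and in general when a bounded tag is released.

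Section 2 states the results, checks their conditions for Conditional and Simultaneous Auto-Regressive (CAR and SAR) models, and gives the procedure. Section 3 solves the square lattice. Section 4 is a discussion. The main proofs are in the supplementary material that follows it.

## 2. Variable selection for masked locations

Let $V$ be a set of $n$ sites, divided into tracts, and consider the model

$$Y=\mathbf X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma). \tag{1}$$

The error and the $p$ columns $X_j$ of $\mathbf X$ are independent. The first $q$ columns are spatial, with law $N(0,K)$, and form the matrix $Z$. The others have law $N(0,Id)$.

Let $\mathbb G$ be the group of permutations of $V$ preserving each tract, and let $\pi$ be uniform on $\mathbb G$ and independent of $(\mathbf X,\varepsilon)$. The released data are $(\mathbf X^\pi,Y^\pi)$, whose row $a$ is row $\pi(a)$ of $(\mathbf X,Y)$. Each record is thus intact and its tract is known, but its site is not. For a matrix $U$ indexed by $V\times V$, put $U^\pi_{ab}=U_{\pi(a)\pi(b)}$.

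A *tag* is a deterministic function $t$ on $V$ whose number of values is bounded as $n\to\infty$, such as a class of local density. A tagged release also contains $t^\pi$.

We write $\|U\|$ and $\|U\|_F$ for the operator and Frobenius norms, and

$$\langle U,U'\rangle=\tfrac1n\operatorname{tr}(U^\top U'),\qquad \|U\|_n^2=\langle U,U\rangle .$$

For $B\subset V$, $U_B$ is the principal submatrix. For a partition $\mathcal Q$ of $V$, $U_{\mathcal Q}$ is $U$ with the entries between different blocks set to zero. Define

$$\ell(B)=\tfrac12\log\det K_B,\qquad \ell(\mathcal Q)=\sum_{B\in\mathcal Q}\ell(B),\qquad J_\gamma(\mathcal Q)=|\mathcal Q|-\gamma\,\ell(\mathcal Q), \tag{2}$$

and let $\mathcal P_\gamma$ be a partition of $V$ maximizing $J_\gamma$. The criterion expresses a balance. Joining two groups of records means finding a partner among about $m$ candidates, and the evidence available is $q$ times the mutual information between the groups.

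When $q/\log m\to\alpha$, put $\mathcal P=\mathcal P_\alpha$. With $H$ the covariance of a typical covariate, specified in condition 4 below, define

$$\mathcal I=\max_{A=A_{\mathcal P}}\big\{2\langle H,A\rangle-\langle A,HA\Sigma\rangle\big\},\qquad b^*=\sqrt{\frac{2\log p}{n\,\mathcal I}} . \tag{3}$$

The maximizer $A^*$, which need not be symmetric, is characterized by

$$(HA^*\Sigma)_{\mathcal P}=H_{\mathcal P}. \tag{4}$$

Finally, $\mathcal B(b)$ is the set of vectors $\beta$ with at most $p^*$ nonzero coefficients, each at least $b$ in absolute value.

**Theorem 1** (Threshold for sign consistency when locations are masked). *Suppose that the following conditions hold as $n\to\infty$, for a constant $M\ge1$.*

1. *The eigenvalues of $K$ and $\Sigma$ lie in $[1/M,M]$. Each tract has between $m$ and $Mm$ sites, and $m\to\infty$.*
2. *For each integer $L$ there are a constant $\delta_L>0$ and a partition $\mathcal C_L$ of $V$ into cells of at most $L$ sites, each inside a tract, with $|K_{uv}|\ge\delta_L$ for $u,v$ in the same cell. Moreover $U=K$ and $U=\Sigma$ satisfy*
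$$\lim_{L\to\infty}\limsup_{n\to\infty}\|U-U_{\mathcal C_L}\|_n=0. \tag{5}$$
3. *$q/\log m\to\alpha\in(0,\infty)$, and $\lim_{\eta\downarrow0}\limsup_n\|K_{\mathcal P_{\alpha+\eta}}-K_{\mathcal P_{\alpha-\eta}}\|_n=0$.*
4. *Either $\log q=o(\log p)$ and $H=Id$, or $p=q$ and $H=K$.*
5. *$p^*\ge1$, $\log p^*=o(\log p)$ and $(p^*)^2\log p=o(n)$.*

*Then, for fixed $\rho>0$:*

*(a) If $\rho<1$, then for every tag and every estimator, even a randomized one that knows $K$ and $\Sigma$,*
$$\inf_{\beta\in\mathcal B(\rho b^*)}P\big(sign(\hat\beta)=sign(\beta)\big)\to0 .$$

*(b) If $\rho>1$, there are a tag and a polynomial-time estimator for which this infimum tends to 1.*

*(c) No tag is needed in (b) in each of the following cases:*

- *(i) $H=Id$ and $\Sigma_{uv}=g(K_{uv})+\sigma_0^2\mathbb 1_{u=v}$, for a fixed $\sigma_0$ and a fixed Lipschitz $g$ with $g(0)=0$;*
- *(ii) $\|K-K_{\mathcal P}\|_n\to0$ and $\Sigma^{-1}=\phi(K)$, for a fixed bounded Lipschitz $\phi$ acting on eigenvalues;*
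- *(iii) $\|A^*-a\,Id\|_n\to0$ for a constant $a$.*

*In (b) and (c), the tag and the tuning of the estimator may depend on $\rho$, $K$ and $\Sigma$.*

Condition 2 says that the dependence has short range and that the spatial covariates are correlated at nearby sites. We call a sequence of matrices *local* if it has bounded operator norm and satisfies (5). Linear combinations, transposes and products of local matrices are local.

Condition 3 excludes jumps. The partitions $\mathcal P_\gamma$ become coarser as $\gamma$ grows (Lemma 1), so $\|K_{\mathcal P_\gamma}\|_n^2$ is bounded and nondecreasing in $\gamma$. By Helly's theorem, every sequence of models has a subsequence along which only countably many $\alpha$ are excluded.

For $H=Id$, formula (3) gives $\mathcal I=\frac1n\sum_{B\in\mathcal P}\operatorname{tr}(\Sigma_B^{-1})$, as if the blocks were independent. For $H=K$ this simplification fails, because correlations between blocks still enter (4). For $\mathcal P=\{V\}$ we get $\frac1n\operatorname{tr}(H\Sigma^{-1})$, the information with known locations.

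The second result explains the role of $\mathcal P$.

**Theorem 2** (What the release discloses). *Assume conditions 1 to 3.*

*(a) For each $\eta>0$ there are $c>0$ and a symmetric matrix $\widetilde K$, computed in polynomial time from $Z^\pi$ and the tracts, such that $P(\|\widetilde K-(K_{\mathcal P})^\pi\|_n>\eta)\le m^{-c}$ for large $n$.*

*(b) For every local $U$ and every estimator $\widehat U$ based on a tagged release, even with $K$, $\Sigma$ and $\beta$ known,*
$$E\|\widehat U-U^\pi\|_n^2\ge\|U-U_{\mathcal P}\|_n^2-o(1).$$

Correlations of the covariates within blocks can therefore be recovered, and those between blocks cannot.

### 2.1. Spatial case

Let the sites be the vertices of a planar graph, for instance a Delaunay triangulation, in which $o(n)$ sites have a neighbour in another tract. We use the weights of [8]: $w_{uv}=1/\max(d_u,d_v)$ for neighbours, where $d_u$ is the degree, and $w_{uv}=0$ otherwise. Let

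$$K=(Id-\theta W)^{-r},\qquad \Sigma=\sigma^2(Id-\theta'W)^{-r'}, \tag{6}$$

with fixed $0<\theta<1$, $|\theta'|<1$ and $\sigma>0$. The exponents $r,r'$ equal 1 for CAR and 2 for SAR.

The matrix $W$ is symmetric and nonnegative with row sums at most 1. Hence $\|W\|\le1$, which gives the eigenvalue bounds of condition 1.

For condition 2 we use the separator theorem [18]: one can delete $O(n/\sqrt L)$ vertices from a planar graph so that all components have at most $L$ vertices. Delete also the sites with a neighbour in another tract, and the at most $6n/L$ sites of degree above $L$. Take as cells the remaining components and the deleted singletons.

Then $W-W_{\mathcal C_L}$ is supported on the deleted rows and columns, so $W$ is local. By polynomial approximation, so is every continuous function of $W$. Two sites of a cell are joined by a path of fewer than $L$ edges, each of weight at least $1/L$. Expanding (6) in powers of $W$ gives $K_{uv}\ge(\theta/L)^L$. Condition 2 thus holds with no bound on the degrees.

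We now describe the procedure. Call a set $B$ *$\gamma$-cohesive* if

$$\gamma\,[\ell(\mathcal Q)-\ell(B)]\ge|\mathcal Q|-1\quad\text{for every partition }\mathcal Q\text{ of }B. \tag{7}$$

Choose $\gamma$ slightly below $\alpha$ and $L$ large. All steps are applied to the released rows.

- Step 1: Compute $\widehat K=ZZ^\top/q$, and define $\hat\ell$ from $\widehat K$ as in (2). Accept each set of at most $L$ records of one tract that satisfies (7) with $\hat\ell$ in place of $\ell$.
- Step 2: If $a$ and $b$ lie in a common accepted set, let $\widetilde K_{ab}$ be $\widehat K_{ab}$ truncated to $[-M,M]$. Otherwise put $\widetilde K_{ab}=0$.
- Step 3: From $\widetilde K$ and the tag, form the estimate $\widehat A$ of $(A^*)^\pi$ described in S5. If $H=Id$, use $\widehat A_j=\widehat A$ for $j>q$ and $\widehat A_j=Id$ for $j\le q$. If $H=K$, let $\widehat A_j$ be $\widehat A$ computed without column $j$.
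- Step 4: Fit a standard LASSO $\tilde\beta$ and make a one-step correction, in the manner of [19] and [4]:
$$T_j=\tilde\beta_j+\frac{X_j^\top\widehat A_j(Y-\mathbf X\tilde\beta)}{X_j^\top\widehat A_jX_j}. \tag{8}$$
- Step 5: Put $\hat\beta_j=T_j$ if $|T_j|>(1+\rho)b^*/2$, and $\hat\beta_j=0$ otherwise.

## 3. The square lattice

Let $V$ be a square box of $\mathbb Z^2$ with the four-neighbour graph, and consider model (6). Put $w(\omega)=(\cos\omega_1+\cos\omega_2)/2$ and

$$f_K=(1-\theta w)^{-r},\qquad f_\Sigma=\sigma^2(1-\theta'w)^{-r'}.$$

Let $f_H$ be $1$ or $f_K$ according to condition 4. Write $[f]$ for the mean of $f$ over the frequencies, and define

$$h=\tfrac12\big(\log[f_K]-[\log f_K]\big)>0 .$$

**Theorem 3** (All or nothing). *Suppose that the tracts are as in condition 1, that $o(n)$ sites have a neighbour in another tract, that conditions 4 and 5 hold, and that $q/\log m\to\alpha\in(0,\infty)$ with $\alpha h\ne1$. Then the conclusions (a) and (b) of Theorem 1 hold, no tag is needed, and the limits are those of Table 1.*

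| Regime | $K_{\mathcal P}$, up to $o(1)$ | Limit of $\mathcal I$ | Optimal weight |
|---|---|---|---|
| $\alpha h<1$ | diagonal of $K$ | $[f_H]^2/[f_Hf_\Sigma]$ | $Id$ |
| $\alpha h>1$ | $K$ | $[f_H/f_\Sigma]$ | $\Sigma^{-1}$ |

Table 1: The two regimes on the square lattice. Matrices are compared in the norm $\|\cdot\|_n$.

*Proof.* For continuous $\phi$, the matrix $\phi(W)$ is within $o(1)$, in $\|\cdot\|_n$, of the Toeplitz matrix with symbol $\phi\circ w$. Indeed, for a polynomial the two differ in $O(\sqrt n)$ rows only.

Let $\ell^0$ be defined by (2) from the Toeplitz matrix with symbol $f_K$. The eigenvalue bounds give $\ell(\mathcal Q)=\ell^0(\mathcal Q)+o(n)$ uniformly in $\mathcal Q$. Put $D(\mathcal Q)=\frac n2\log[f_K]-\ell^0(\mathcal Q)$. Up to a term not depending on $\mathcal Q$,

$$J_\gamma(\mathcal Q)=\gamma D(\mathcal Q)-(n-|\mathcal Q|)+o(n).$$

For a stationary Gaussian field with spectral density $f_K$, the variance at a site given its whole lexicographic past is $\exp[\log f_K]$ [20]. Write the determinant of each block as a product of conditional variances in lexicographic order. The first factor is $[f_K]$ and the others are at least $\exp[\log f_K]$. Also $\ell(V)=\frac12\operatorname{tr}\log K=\frac n2[\log f_K]+o(n)$. Therefore

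$$D(\mathcal Q)\le h\,(n-|\mathcal Q|),\qquad D(\{V\})=hn+o(n).$$

Suppose $\gamma h<1$. Comparing $\mathcal P_\gamma$ with the partition into singletons gives $(1-\gamma h)(n-|\mathcal P_\gamma|)\le o(n)$. So all but $o(n)$ sites are singletons, and condition 3 holds when $\alpha h<1$. With $a=[f_H]/[f_Hf_\Sigma]$ we have $\|(aH\Sigma-H)_{\mathcal P}\|_n\to0$. By (4) and Lemma 2, $\|A^*-a\,Id\|_n\to0$. This is case (iii), and $\mathcal I\to a[f_H]$.

Suppose $\gamma h>1$. Comparing $\mathcal P_\gamma$ with $\{V\}$ gives

$$(\gamma-1/h)\,D(\mathcal P_\gamma)\ge(\gamma-1/h)\,D(\{V\})-o(n).$$

So $\ell(\mathcal P_\gamma)-\ell(V)=o(n)$, and $\|K-K_{\mathcal P_\gamma}\|_n\to0$ by Lemma 1(a). Condition 3 thus holds when $\alpha h>1$. Since $\theta>0$, both $W$ and $\Sigma^{-1}$ are bounded Lipschitz functions of $K$. This is case (ii), for which S5 shows $\mathcal I=\langle H,\Sigma^{-1}\rangle+o(1)$. The limit is $[f_H/f_\Sigma]$. ∎

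As an illustration, take $H=Id$, $r=r'$ and $\theta=\theta'=0.9$, the value simulated in [8]. For CAR the transition is at $q\approx8.7\log m$, where the information is multiplied by about $1.45$. For SAR it is at $q\approx1.85\log m$, and the factor is about $4.7$.

## 4. Discussion and conclusion

In the model studied here, the effect of masking is governed by the ratio $q/\log m$. On the square lattice below the transition, no imputation of locations followed by whitening improves on the threshold attained without whitening. Theorem 2(b) also shows that no estimate of $W^\pi$ is then asymptotically better than the zero matrix. Above the transition, $W^\pi$ can be estimated from $\widetilde K$ with arbitrarily small error. Efficiency is recovered at the very point where the neighbour relation ceases to be confidential. On irregular lattices the partition $\mathcal P_\alpha$ describes which correlations are disclosed.

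The results have limits. The covariates are Gaussian and mutually independent, the spatial ones share one covariance, and the tracts are large. We therefore draw no conclusion about the survey analysed in [8]. Step 1 takes polynomial time, but the degree of the polynomial grows with $L$. On an irregular lattice without tags, outside cases (i) to (iii), we prove only the lower bound for selection. The exact untagged threshold in that situation remains open, as does the behaviour at the jumps excluded by condition 3.

## Supplementary material: proofs

Statements are for $n$ large. The positive constants $c,C$ do not depend on $n$. Unless stated otherwise, they may depend on parameters already fixed.

The maps $U\mapsto U_{\mathcal Q}$ are commuting orthogonal projections that do not increase the operator norm. In particular they preserve locality. We write $\mathcal Q\wedge\mathcal R$ for the common refinement of two partitions.

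For a standard Gaussian vector $G$ we use the concentration of Lipschitz functions of $G$, and the Hanson–Wright inequality [21]:

$$P(|G^\top UG-\operatorname{tr}U|>x)\le2\exp\big(-c\min\{x^2/\|U\|_F^2,\ x/\|U\|\}\big), \tag{9}$$

where $c$ is absolute.

### S1. Preliminary lemmas

Parts (b) and (c) of the first lemma are known properties of the principal sequence of partitions [16], [17].

**Lemma 1.** *(a) If $\mathcal R$ refines $\mathcal Q$, then*
$$\frac{n}{4M^2}\|K_{\mathcal Q}-K_{\mathcal R}\|_n^2\le\ell(\mathcal R)-\ell(\mathcal Q)\le\frac{nM^2}{4}\|K_{\mathcal Q}-K_{\mathcal R}\|_n^2 .$$

*(b) $J_\gamma(\mathcal Q\wedge\mathcal P_\gamma)\ge J_\gamma(\mathcal Q)$ for every $\mathcal Q$.*

*(c) If $\gamma'<\gamma$, every $\gamma'$-cohesive set lies in a block of $\mathcal P_\gamma$. In particular $\mathcal P_{\gamma'}$ refines $\mathcal P_\gamma$.*

*Proof.* (a) Put $U=K_{\mathcal Q}-K_{\mathcal R}$. The function $s\mapsto-\frac12\log\det(K_{\mathcal R}+sU)$ has zero derivative at 0. On $[0,1]$ its second derivative lies between $\|U\|_F^2/(2M^2)$ and $M^2\|U\|_F^2/2$.

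(b), (c) Suppose that $B$ meets exactly the blocks $B_1,\dots,B_k$ of $\mathcal P_\gamma$. Then

$$\sum_i\ell(B\cap B_i)-\ell(B)\le\sum_i\ell(B_i)-\ell\Big(\bigcup_iB_i\Big)\le\frac{k-1}\gamma .$$

The first inequality is data processing for the Kullback–Leibler divergence between a joint law and the product of its marginals. The second holds because merging the $B_i$ does not increase $J_\gamma$.

Summing over $B\in\mathcal Q$ gives (b). For a $\gamma'$-cohesive set the left side is at least $(k-1)/\gamma'$, which forces $k=1$. The blocks of $\mathcal P_{\gamma'}$ are $\gamma'$-cohesive by optimality. ∎

**Lemma 2.** *On the space $\{A=A_{\mathcal P}\}$, the map $\mathcal T:A\mapsto(HA\Sigma)_{\mathcal P}$ is self-adjoint with spectrum in $[M^{-2},M^2]$. We have*
$$\mathcal I=\langle H,A^*\rangle=\langle A^*,HA^*\Sigma\rangle\in[M^{-4},M^4].$$
*For each $\eta>0$ there is a local $A=A_{\mathcal P}$ with $\|A-A^*\|_n\le\eta$.*

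*Proof.* The first claim follows from $\langle A,\mathcal TA\rangle=\|H^{1/2}A\Sigma^{1/2}\|_n^2$ and the symmetry of $H$ and $\Sigma$. The second follows from $A^*=\mathcal T^{-1}H_{\mathcal P}$. Finally, the series

$$A^*=M^{-2}\sum_{i\ge0}(1-M^{-2}\mathcal T)^iH_{\mathcal P}$$

converges uniformly in $n$, and its partial sums are local. ∎

**Lemma 3.** *Given $L$ and $\eta\in(0,1)$, the following holds for all small enough $\delta>0$. If $|B|\le L$ and $\mathcal Q$ is a partition of $B$ with $|K_{uv}|\le\delta$ between different blocks, then for all $x$*
$$P\big(\hat\ell(\mathcal Q)-\hat\ell(B)\ge x\big)\le\exp\big(-q\{(1-\eta)x-\eta\}\big).$$

*Proof.* Let $K'$ be the block-diagonal part of $K_B$. In the positive semidefinite order, $(1-LM\delta)K'\le K_B\le(1+LM\delta)K'$. For small $\delta$, the density of $N(0,K_B)$ is therefore at most $e^{\eta/2}$ times that of $N(0,(1+LM\delta)K')$. At the cost of a factor $e^{\eta q/2}$ we may suppose the blocks independent.

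The statistic $\Lambda=\hat\ell(\mathcal Q)-\hat\ell(B)$ is invariant under block-diagonal linear maps, so we may take the covariance to be the identity. Then $e^{-2\Lambda}$ is Wilks' statistic. Gram–Schmidt orthogonalization of the rows writes it as a product of fewer than $L$ independent $\mathrm{Beta}(\frac{q-i}2,\frac j2)$ variables, with $1\le j\le i<L$.

The moment of order $-s$ of $\mathrm{Beta}(a,b)$ is $\Gamma(a-s)\Gamma(a+b)/\{\Gamma(a)\Gamma(a+b-s)\}$. For these variables and $s=(1-\eta)q/2$, it stays bounded as $q\to\infty$. Hence $Ee^{(1-\eta)q\Lambda}\le C$, and Markov's inequality concludes. ∎

We call *$\delta$-graph* the graph joining $u$ and $v$ when $|K_{uv}|>\delta$. Its degrees are at most $M^2/\delta^2$.

### S2. Pairs in different blocks cannot be found

**Lemma 4.** *Fix $\gamma>\alpha$ and $\delta_0,\eta_0>0$. Let $F$ be a set of at least $\eta_0n$ disjoint pairs $\{u,v\}$, each with $|K_{uv}|\ge\delta_0$ and with its ends in different blocks of $\mathcal P_\gamma$. Every randomized guess $\widehat F$ based on $Z^\pi$ satisfies*
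$$P(\widehat F=\pi^{-1}F)\le m^{-cn},$$
*uniformly in $F$.*

*Proof.* Write $\operatorname{Ent}$ for Shannon entropy. We compare the posterior entropy of $\pi$ with and without knowledge of $\pi^{-1}F$. Let $\mathcal C=\mathcal C_L$, where $L$ is chosen below.

*Entropy without $\pi^{-1}F$.* We claim that, uniformly over the refinements $\mathcal R$ of $\mathcal C$,

$$\operatorname{Ent}(\pi\mid Z^\pi)\ge\{J_\alpha(\mathcal R)+\alpha\ell(V)-o(n)\}\log m. \tag{10}$$

Order the sites of each block of $\mathcal R$. Put two blocks in the same class if they have the same tract, the same size, and the same matrix $K_B$ after rounding to multiples of $\eta$. There are $O(n/m)$ classes. Let $\mathbb H\subset\mathbb G$ be the group that permutes blocks within classes and respects their orders. Since $\log k!\ge k\log m-k-m$,

$$\log|\mathbb H|\ge|\mathcal R|\log m-O(n).$$

Let $\overline K$ be the block-diagonal matrix in which each $K_B$ is replaced by the matrix of a representative of its class. It is invariant under $\mathbb H$. For $\tau$ uniform on $\mathbb H$, the mutual information between $\tau$ and $Z^\tau$ is thus at most

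$$q\,\mathrm{KL}\big(N(0,K)\,\|\,N(0,\overline K)\big)\le q\{\ell(\mathcal R)-\ell(V)+C\eta n\},$$

with $C$ depending only on $L$ and $M$.

Write $\pi=\tau\pi_0$, with $\pi_0$ independent and uniform on $\mathbb G$. Conditioning on $\pi_0$ gives $\operatorname{Ent}(\pi\mid Z^\pi)\ge\operatorname{Ent}(\tau\mid Z^\tau)$. As $\eta$ is arbitrary, (10) follows.

*Entropy with $\pi^{-1}F$.* Let $\mathcal Q$ maximize $J_\alpha$ among the refinements of $\mathcal C$ that separate no pair of $F$ contained in a cell. We claim that

$$\operatorname{Ent}(\pi\mid Z^\pi,\pi^{-1}F)\le\{J_\alpha(\mathcal Q)+\alpha\ell(\mathcal C)+o(n)\}\log m. \tag{11}$$

Fix $\eta>0$ and a cell $B$. Call an injection $\iota$ of $B$ into its tract *admissible* if it maps each pair of $F$ in $B$ to a pair of $F$, and $|\widehat K_{\iota(u)\iota(v)}-K_{uv}|\le\zeta$ for $u,v\in B$. Here $\zeta$ is small enough that admissibility implies

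$$\hat\ell(\iota\mathcal S)-\hat\ell(\iota B)\ge\ell(\mathcal S)-\ell(B)-\eta$$

for every partition $\mathcal S$ of $B$. Let $N_B$ be the number of admissible injections.

The list of the maps $\pi^{-1}\iota$, for $\iota$ admissible, is a function of $(Z^\pi,\pi^{-1}F)$. It contains $\pi^{-1}|_B$ with probability tending to one, uniformly in $B$. There are at most $(Mm)^L$ injections in all. Hence

$$\operatorname{Ent}(\pi^{-1}|_B\mid Z^\pi,\pi^{-1}F)\le\log(1+EN_B)+o(\log m).$$

Take $\delta$ from Lemma 3 and add the pairs of $F$ to the $\delta$-graph. The components of the subgraph induced on $\iota B$ define a partition $\mathcal S$ of $B$. Since degrees are bounded, $O(m^{|\mathcal S|})$ injections produce a given $\mathcal S$. If $\iota$ is admissible, $\mathcal S$ separates no pair of $F$. Summing over such $\mathcal S$, Lemma 3 gives

$$EN_B\le C\sum_{\mathcal S}m^{|\mathcal S|}\exp\big(-q\{\ell(\mathcal S)-\ell(B)-C'\eta\}\big),$$

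where $C'$ depends only on $L$ and $M$. The right side is at least 1, because of the term $\mathcal S=\{B\}$. Sum the entropy bounds over the cells and let $\eta\to0$ to get (11).

*The difference.* Take $\mathcal R=\mathcal Q\wedge\mathcal P_\gamma$. By (5), for large $L$ at least half of the pairs of $F$ lie in cells. These pairs are joined by $\mathcal Q$ and separated by $\mathcal R$. Since $J_\alpha=J_\gamma+(\gamma-\alpha)\ell$, Lemma 1 gives

$$J_\alpha(\mathcal R)-J_\alpha(\mathcal Q)\ge(\gamma-\alpha)\{\ell(\mathcal R)-\ell(\mathcal Q)\}\ge\frac{(\gamma-\alpha)\delta_0^2\eta_0}{4M^2}\,n .$$

This bound does not depend on $L$. By Lemma 1(a) and (5), we can choose $L$ so that $\alpha\{\ell(\mathcal C)-\ell(V)\}$ is less than half of it. Subtracting (11) from (10) yields, for some $c_1>0$,

$$\operatorname{Ent}(\pi^{-1}F\mid Z^\pi)\ge2c_1n\log m. \tag{12}$$

*Concentration.* For a subgroup $\mathbb H$ of $\mathbb G$ put

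$$\Psi_{\mathbb H}(z)=-\log\Big\{\frac1{|\mathbb H|}\sum_{\tau\in\mathbb H}\exp\big(-\tfrac12\|K^{-1/2}z^\tau\|_F^2\big)\Big\}.$$

This function lies between $\|z\|_F^2/(2M)$ and $M\|z\|_F^2/2$, and its gradient has norm at most $M\|z\|_F$. So $\sqrt{\Psi_{\mathbb H}}$ is $M^{3/2}$-Lipschitz, and $E\Psi_{\mathbb H}(Z)=O(nq)$. By Gaussian concentration, for each $\eta>0$ and uniformly in $\mathbb H$,

$$P\big(|\Psi_{\mathbb H}(Z)-E\Psi_{\mathbb H}(Z)|>\eta nq\big)\le e^{-cnq}.$$

Let $\mathbb G_F$ be the stabilizer of $F$ in $\mathbb G$. Let $w_F$ be the posterior probability, given $Z^\pi$, of the true value of $\pi^{-1}F$. Bayes' formula gives

$$-\log w_F=\log\frac{|\mathbb G|}{|\mathbb G_F|}+\Psi_{\mathbb G_F}(Z)-\Psi_{\mathbb G}(Z).$$

The mean of this variable is the entropy in (12), so $P(w_F>m^{-c_1n})\le2e^{-cnq}$. On the other hand, any guess satisfies $P(\widehat F=\pi^{-1}F,\ w_F\le m^{-c_1n})\le m^{-c_1n}$. ∎

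**Proposition 1.** *Assume conditions 1 to 3. Let $\xi$ be a centred Gaussian $n\times2$ array, independent of $(Z,\pi)$, whose covariance has eigenvalues in a fixed compact subset of $(0,\infty)$. Put $O=(Z^\pi,\xi^\pi,t^\pi)$. If $U$ is local and $U_{\mathcal P}=0$, then for each $\eta>0$, uniformly in the law of $\xi$,*
$$P\big(\|E(U^\pi\mid O)\|_n>\eta\big)\le e^{-n}.$$

*Proof.* Given $(Z,\pi)$, the law of $(\xi^\pi,t^\pi)$ is at most $e^{Cn}$ times a fixed law, namely that of independent Gaussians with large variance together with uniform tags. So Lemma 4 holds for guesses based on $O$, with bound $e^{Cn}m^{-cn}$.

Assume $\|U\|\le1$, put $\overline U=E(U^\pi\mid O)$, and fix $\zeta>0$. Choose $L$ with $\|U-U_{\mathcal C_L}\|_n\le\zeta/2$. For $\gamma>\alpha$, the number of ordered pairs in a common cell that are joined by $\mathcal P_\gamma$ and separated by $\mathcal P$ is at most $n\|K_{\mathcal P_\gamma}-K_{\mathcal P}\|_n^2/\delta_L^2$.

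Let $\mathcal E$ be the set of ordered pairs in a common cell and in different blocks of $\mathcal P_\gamma$. By condition 3, we can fix $\gamma>\alpha$ so that $U$ is within $\zeta$, in $\|\cdot\|_n$, of its restriction to $\mathcal E$.

The set $\widehat{\mathcal E}=\{(a,b):|\overline U_{ab}|>\zeta/L\}$ is a function of $O$ and has at most $nL^2/\zeta^2$ elements. Since $|\mathcal E|\le Ln$,

$$\langle\overline U,U^\pi\rangle\le2\zeta+\tfrac1n|\widehat{\mathcal E}\cap\pi^{-1}\mathcal E| .$$

If the last term exceeds $\zeta$, then $\mathcal E$ contains a set $F$ of at least $\zeta n/(4L)$ disjoint pairs with $\pi^{-1}F\subset\widehat{\mathcal E}$. There are at most $e^{Cn}$ choices of $F$, and at most $e^{Cn}$ subsets of $\widehat{\mathcal E}$ to use as guesses. Therefore

$$P(\langle\overline U,U^\pi\rangle>3\zeta)\le e^{Cn}m^{-cn}\le e^{-2n}.$$

Finally,

$$\|\overline U\|_n^2=E(\langle\overline U,U^\pi\rangle\mid O)\le3\zeta+P(\langle\overline U,U^\pi\rangle>3\zeta\mid O).$$

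Take $\zeta=\eta^2/4$ and apply Markov's inequality. ∎

### S3. Proof of Theorem 2

(b) With $\beta$ known, the release is a function of $O$, where $\xi$ has $\varepsilon$ as a column, and of independent noise. Apply Proposition 1 to $U-U_{\mathcal P}$. The least possible mean squared error is at least

$$\|U\|_n^2-E\|E(U^\pi\mid O)\|_n^2\ge\|U\|_n^2-\|U_{\mathcal P}\|_n^2-o(1).$$

(a) Steps 1 and 2 commute with $\pi$, so we index records by their sites. Put $\gamma_1=\alpha-3\zeta$, $\gamma_2=\alpha-2\zeta$ and $\gamma=\alpha-\zeta$. By condition 3, we can fix $\zeta>0$ so that $\|K_{\mathcal P}-K_{\mathcal P_{\gamma_1}}\|_n\le\eta/4$.

We first show that small cohesive sets suffice. Let $\mathcal Q$ maximize $J_{\gamma_2}$ among the refinements of $\mathcal P_{\gamma_1}\wedge\mathcal C_L$. Its blocks are $\gamma_2$-cohesive. By optimality and Lemma 1(a),

$$J_{\gamma_2}(\mathcal Q)\ge J_{\gamma_2}(\mathcal P_{\gamma_1})-\alpha M^2n\|K-K_{\mathcal C_L}\|_n^2,\qquad J_{\gamma_1}(\mathcal Q)\le J_{\gamma_1}(\mathcal P_{\gamma_1}).$$

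Subtracting gives $\zeta\{\ell(\mathcal Q)-\ell(\mathcal P_{\gamma_1})\}\le\alpha M^2n\|K-K_{\mathcal C_L}\|_n^2$. By Lemma 1(a) again, we can fix $L$ so that $\|K_{\mathcal P}-K_{\mathcal Q}\|_n\le\eta/2$.

Next we control false acceptances among sets of at most $L$ sites of one tract. Since $\gamma<\alpha$, Lemma 3 provides $\delta<\delta_L$ such that a set with $k\ge2$ components in the $\delta$-graph is accepted with probability at most $m^{-(k-1)-c}$. There are $O(nm^{k-1})$ such sets.

There are $O(n)$ connected sets. For fixed $\zeta'>0$, each satisfies $|\widehat K_{uv}-K_{uv}|\le\zeta'$ on all its entries, except with probability $e^{-cq}$.

Call a set *bad* if it is disconnected and accepted, or if it is connected and violates this bound. The number $N$ of bad sets has mean $O(nm^{-c})$.

For small $\zeta'$, continuity in (7) has two consequences. Every block of $\mathcal Q$ that is not bad is accepted. Every accepted set that is not bad is $(\alpha-\zeta/2)$-cohesive, and so lies in a block of $\mathcal P$ by Lemma 1(c). It follows that

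$$\|\widetilde K-K_{\mathcal P}\|_n^2\le\|K_{\mathcal P}-K_{\mathcal Q}\|_n^2+C\zeta'^2+CN/n,$$

with $C$ independent of $\zeta'$. Choose $\zeta'$ small and apply Markov's inequality to $N$. The search covers $O(nm^{L-1})$ sets. ∎

### S4. Proof of Theorem 1(a)

We construct an auxiliary alternative that is hard to detect even with known locations. We then show that masking makes it nearly equivalent to the true alternative.

Put $b=\rho b^*$, $\rho_1=(1+\rho)/2$ and $\kappa=(1-\rho_1)^2$. At least $p/2$ columns have law $N(0,H)$. The events $\{sign(\hat\beta)=e_j\}$, where $e_j$ is the $j$th basis vector, are disjoint. So for one of these columns the event has probability at most $2/p$ under $\beta=0$.

Fix this $j$, and remove $X_j$ from $Z$ if it is spatial. The other nonspatial columns act as independent randomization in all the models below. The event therefore defines a test $\varphi\in[0,1]$ based on $(Z^\pi,(X_j,Y)^\pi,t^\pi)$. We must show that its power against $\beta=be_j$ tends to zero.

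*The auxiliary alternative.* Take $A$ from Lemma 2, with $\eta$ small, and consider

$$Y=\varepsilon+b\,\Sigma A^\top X_j .$$

Given $X_j$, this is a Gaussian shift of squared length $\mu^2=b^2X_j^\top A\Sigma A^\top X_j$. The mean of $\mu^2$ is $nb^2\langle A,HA\Sigma\rangle$. By Lemma 2 and (9), $\mu^2\le2\rho_1^2\log p$ except with probability $e^{-cn}$.

The likelihood ratio against $\beta=0$ has conditional moment $e^{k(k-1)\mu^2/2}$ of order $k$. Hölder's inequality with $k=1/\rho_1$ bounds the power $P_0$ against this alternative:

$$P_0\le(2/p)^{1-\rho_1}p^{\rho_1(1-\rho_1)}+e^{-cn}\le3p^{-\kappa}. \tag{13}$$

*Interpolation.* Let $\Gamma_0$ and $\Gamma_1$ be the covariances of $(X_j,Y)$ under the auxiliary and the true alternative. Their difference is

$$\Delta=\Gamma_1-\Gamma_0=\begin{pmatrix}0&bR\\ bR^\top&b^2R'\end{pmatrix},\qquad R=H-HA\Sigma,$$

where $\|R'\|$ is bounded. The matrix $R$ is local, and (4) gives $\|R_{\mathcal P}\|_n\le M^2\eta$. The two alternatives thus differ essentially between blocks.

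For $0\le s\le1$, let $P_s$ be the power under the covariance $\Gamma_s=\Gamma_0+s\Delta$. Put $\nu=1/(3M)$. Since $b\to0$, the eigenvalues of $\Gamma_s-\nu\,Id$ lie in $[\nu,2M]$. White noise is invariant under permutations, so we can write

$$(X_j,Y)^\pi=\xi_s^\pi+\sqrt\nu\,G,\qquad \xi_s\sim N(0,\Gamma_s-\nu\,Id),$$

where $G$ is a standard Gaussian vector independent of everything else.

Let $O_s=(Z^\pi,\xi_s^\pi,t^\pi)$, and let $\tilde\varphi(O_s)$ be the mean of $\varphi$ over $G$. This function is smooth in $\xi_s^\pi$, with bounded Hessian $\nu^{-1}E_G[\varphi\,(GG^\top-Id)]$. Let $\Delta^\pi$ be $\Delta$ with each of its four blocks permuted, and put $\overline\Delta=E(\Delta^\pi\mid O_s)$. Differentiate the Gaussian expectation at fixed $\pi$, then condition on $O_s$:

$$\frac{dP_s}{ds}=\tfrac12E\operatorname{tr}\big(\Delta^\pi\nabla^2\tilde\varphi(O_s)\big)=E[\varphi S],\qquad S=\frac{G^\top\overline\Delta G-\operatorname{tr}\overline\Delta}{2\nu}. \tag{14}$$

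We always have $\|\overline\Delta\|\le Cb$, so $ES^2\le C\log p$. Apply Proposition 1 to $R-R_{\mathcal P}$, and note that $nb^4=o(\log p)$. Except with probability $e^{-n}$,

$$\|\overline\Delta\|_F^2\le C_M\eta^2\log p,$$

where $C_M$ depends only on $M$. By (9), if $\eta$ is small enough in terms of $M$ and $\kappa$, then $P(S>\frac\kappa2\log p)\le p^{-2}$ uniformly in $s$.

The Cauchy–Schwarz inequality in (14) now gives

$$\frac{dP_s}{ds}\le\frac\kappa2(\log p)\,P_s+\frac{C\sqrt{\log p}}{p}.$$

By Gronwall's lemma and (13), $P_1\le p^{\kappa/2}\big(3p^{-\kappa}+C\sqrt{\log p}/p\big)\to0$. ∎

### S5. Proof of Theorem 1(b) and (c)

*Construction of the weights.* For each $\eta>0$ we build, from $(Z^\pi,t^\pi)$, a matrix $\widehat A$ with deterministically bounded operator norm such that

$$P\big(\|\widehat A-(A^*)^\pi\|_n>4\eta\big)\le m^{-c}. \tag{15}$$

We again index records by their sites. Theorem 2(a) lets us make $\|\widetilde K-K_{\mathcal P}\|_n$ as small as needed.

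For (b), take $A$ from Lemma 2 and $L$ with $\|A-A_{\mathcal C_L}\|_n\le\eta$. Round the entries of $A_{\mathcal C_L}$ toward zero to multiples of $\eta/L$. This gives a bounded matrix $A^0=A^0_{\mathcal P\wedge\mathcal C_L}$ with $\|A^0-A^*\|_n\le3\eta$.

The $(\delta_L/4)$-graph has bounded degree. We can therefore colour the cells with boundedly many colours so that none of its edges joins two different cells of the same colour. Number the sites within each cell. The tag of a site consists of its colour, its number, and its row of $A^0$ restricted to its cell, padded with zeros to length $L$.

If $u$ and $v$ have the same colour and $|\widetilde K_{uv}|\ge\delta_L/2$, let $\widehat A_{uv}$ be the entry of the row of $u$ at the number of $v$. Otherwise put $\widehat A_{uv}=0$. Then $\widehat A_{uv}=A^0_{uv}$ whenever $|\widetilde K_{uv}-(K_{\mathcal P})_{uv}|<\delta_L/4$. Hence

$$\|\widehat A-A^0\|_n\le C\|\widetilde K-K_{\mathcal P}\|_n .$$

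Finally, project $\widehat A$ onto a fixed operator-norm ball containing $A^0$. This does not increase the distance to $A^0$, and (15) follows.

For (c) we use the standard inequality $\|\phi(U)-\phi(U')\|_n\le\mathrm{Lip}(\phi)\|U-U'\|_n$ for symmetric matrices.

- In case (i), $A^*=(\Sigma_{\mathcal P})^{-1}$. Apply $g$ to the entries of $\widetilde K$, add $\sigma_0^2Id$, truncate the eigenvalues to $[1/M,M]$, and invert.
- In case (ii), $\phi(K_{\mathcal P})$ is block diagonal and within $o(1)$ of $\Sigma^{-1}$. The objective in (3) equals $\langle H,\Sigma^{-1}\rangle-\|H^{1/2}(A-\Sigma^{-1})\Sigma^{1/2}\|_n^2$. So $\|A^*-\Sigma^{-1}\|_n\to0$ and $\mathcal I=\langle H,\Sigma^{-1}\rangle+o(1)$. Take $\widehat A=\phi(\widetilde K)$.
- In case (iii), take $\widehat A=a\,Id$.

Since $qm^{-c}\to0$, the bound in (15) holds with probability tending to one for all the estimates of Step 3 at once.

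*The first fit.* The following bounds are uniform in $\beta$. Let $\tilde\beta$ minimize $\|Y-\mathbf X\beta\|_2^2+\lambda\|\beta\|_1$, with $\lambda=C\sqrt{n\log p}$ and $C$ large. With probability tending to one, $\lambda\ge4\|\mathbf X^\top\varepsilon\|_\infty$ and the diagonal of $\mathbf X^\top\mathbf X/n$ lies in $[1/(2M),2M]$. Its other entries are uniformly $O_P(\sqrt{\log p/n})=o_P(1/p^*)$.

For $d=\tilde\beta-\beta$, the usual basic inequality gives $\|d\|_1\le4\sqrt{p^*}\|d\|_2$ and $\|\mathbf Xd\|_2^2\le\frac32\lambda\sqrt{p^*}\|d\|_2$. The bounds on the Gram matrix then give $\|\mathbf Xd\|_2^2\ge n\|d\|_2^2/(4M)$. Hence

$$\|d\|_1=O_P\big(p^*\sqrt{\log p/n}\big).$$

*Selection.* From (8),

$$T_j-\beta_j=\frac{X_j^\top\widehat A_j\varepsilon-\sum_{l\ne j}X_j^\top\widehat A_jX_l\,d_l}{X_j^\top\widehat A_jX_j}.$$

The column $X_j$ is independent of $\widehat A_j$, $\varepsilon$ and the other columns. Thus $\max_{j\ne l}|X_j^\top\widehat A_jX_l|=O_P(\sqrt{n\log p})$. The sum in the numerator is then uniformly $O_P(p^*\log p)=o_P(nb^*)$.

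Consider the columns for which $\widehat A_j$ estimates $A^*$. The first term of the numerator is conditionally centred Gaussian, with variance $\varepsilon^\top\widehat A_j^\top H\widehat A_j\varepsilon$. By (9), uniformly in $j$, this variance and the denominator are respectively

$$n\{\langle\widehat A_j,H\widehat A_j\Sigma\rangle+o_P(1)\}\qquad\text{and}\qquad n\{\langle H,\widehat A_j\rangle+o_P(1)\}.$$

By (15) and Lemma 2, both inner products are within $C_M\eta$ of $\mathcal I$. A union bound gives

$$\max_j|T_j-\beta_j|\le\{1+C_M'\eta+o_P(1)\}\,b^*,$$

where $C_M$ and $C_M'$ depend only on $M$. Over the support of $\beta$ the maximum is $o_P(b^*)$, because $\log p^*=o(\log p)$.

When $H=Id$, the $q$ remaining columns use $\widehat A_j=Id$. Their largest error is $O_P(\sqrt{\log q/n})+o_P(b^*)=o_P(b^*)$.

Choose $\eta$ with $C_M'\eta<(\rho-1)/2$. Step 5 then returns every sign correctly with probability tending to one. ∎
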